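\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\title{Certifying Gradient Steps in Hybrid Algorithms\\ for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid algorithm for monotone variational inequalities takes plain gradient steps while its iterates look well behaved, and adds momentum otherwise. We ask what the iterates can actually certify. Gradient steps of size $\la$ converge on a $\beta$-cocoercive operator when $\la<2\beta$. We prove that if the operator is only monotone, and $\beta$-cocoercivity is observed between all iterates, then the exact dimension-free threshold is $\la<\beta$. Below it, a constant-memory test guarantees convergence with a last-iterate residual $\mathcal O(k^{-1/2})$. The worst-case distance from a solution after $k$ steps has exact order $\log\log k$ at $\la=\beta$, and $(\log k)^\gamma$ with $4^\gamma=\beta/(2\beta-\la)$ for $\beta<\la<2\beta$. Testing only a fixed window of iterates, or the decrease of the residual, permits polynomial divergence however large $\beta$ is.
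\end{abstract}

\section{Introduction}
Equilibrium problems in games, control and learning are often posed as variational inequalities (VIs). The simplest iteration for a VI is the gradient step, but its convergence depends on a property of the operator that is rarely known in advance.

\textbf{Motivating example (A two-player quadratic game).} Let two agents have costs $\frac\mu2x_1^2+\omega x_1x_2$ and $\frac\mu2x_2^2-\omega x_1x_2$, with $\mu>0$. The pseudogradient $F$ satisfies
\[
\lr{F(x)-F(y),x-y}=\beta\n{F(x)-F(y)}^2,\qquad \beta=\mu/(\mu^2+\omega^2).
\]
Gradient steps converge exactly when $\la<2\beta$, which is also exactly when the residual decreases. Two iterates thus tell us whether it is safe to continue. For a nonlinear operator the situation is less clear, because the classical proof compares each iterate with a solution, and that pair is never observed.

We study this issue for the problem
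\begin{equation}\label{VI}
\text{find } x^*\in\mathcal V\ \text{ s.t. }\ \lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\mathcal V .
\end{equation}
Here $\mathcal V$ is a real Hilbert space, $F\colon\mathcal V\to\mathcal V$ is monotone and continuous, $g$ is proper, lower semicontinuous and convex, and a solution $x^*$ exists. The closest earlier work is the following.

\textbf{Proximal Gradient Descent (PGD) \cite{BC}:}
\begin{equation}\label{PGD}
x^{k+1}=\prox_{\la g}(x^k-\la F(x^k)),\qquad d_k:=x^k-x^{k+1}.
\end{equation}
If $F$ is $\beta$-cocoercive and $0<\la<2\beta$, the iterates converge weakly to a solution, and the residual $\n{d_k}$ is $o(k^{-1/2})$ \cite{DY}. If $F$ is only monotone, they may diverge for every $\la$.

\textbf{Adaptive Golden Ratio Algorithm (aGRAAL) \cite{Mal}:}
\[
\bar x^k=\frac{(\phi-1)x^k+\bar x^{k-1}}{\phi},\qquad x^{k+1}=\prox_{\la_kg}(\bar x^k-\la_kF(x^k)),
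\]
where $1<\phi\le\frac{1+\sqrt5}2$ and $\la_k$ is computed from local Lipschitz estimates. In finite dimension, with $F$ monotone and locally Lipschitz, it converges to a solution from any starting points \cite[Theorem~2]{Mal}. The value $\phi=2$ was reached with constant steps in \cite{ABM}, and the sharp range $1<\phi<3$ in \cite{STV}; see \cite{OTL} for the reflected analogue. PGD corresponds to $\phi=\infty$ and lies outside these results.

\textbf{Hybrid PGD/aGRAAL \cite{RMG}:} Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico let the iterates choose between the two methods. The idea behind their Algorithm~1 is to stay with PGD while the residual falls. Their pseudocode asks for more: the $j$th PGD step requires the best residual to have dropped by $1/j$. It therefore accepts only finitely many PGD steps, even on problems that PGD solves. Our question comes from the gap between these two rules.

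\textbf{Methods based on observed constants \cite{MM,LTSP,Dia}:} Estimates from two consecutive iterates suffice to steer PGD when $F$ is a gradient \cite{MM,LTSP}, and the proofs use function values. For cocoercive $F$, they suffice for the anchored Halpern iteration \cite{Dia}. Sequences that satisfy a nonexpansiveness inequality among their own terms were studied by Djafari Rouhani \cite{Rou1,Rou2}. Such sequences need not be bounded, and boundedness is the issue here.

\textbf{Contribution.} Fix $0<\la<2\beta$. From now on $\beta$ is a parameter of a test, and no cocoercivity of $F$ is assumed. For a run of \eqref{PGD}, define the observable slack
\[
s_{ij}=\lr{F(x^i)-F(x^j),x^i-x^j}-\beta\n{F(x^i)-F(x^j)}^2 .
\]
We say that, up to time $K$, the run passes
\begin{itemize}
\item the \emph{full test} if $s_{ij}\ge0$ for all $i,j\le K$;
\item the \emph{mean test} if $\n{d_k}\le\n{d_{k-1}}$ and $\sum_{i<j\le k}s_{ij}\ge0$ for all $1\le k\le K$;
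\item the \emph{consecutive test} if $s_{k-1,k}\ge0$ for all $1\le k\le K$.
\end{itemize}
The full test implies the other two. For $\la<\beta$, we show that the mean test gives convergence and the classical residual rate (Theorem~\ref{thm:mean}). This yields Algorithm~\ref{alg}, which converges on monotone problems and never leaves PGD on $\beta$-cocoercive ones. For $\la\ge\beta$, even the full test permits divergence, and we find its exact worst-case order (Theorem~\ref{thm:full}). The consecutive test permits polynomial divergence for every ratio $\la/\beta$ (Theorem~\ref{thm:cons}). To our knowledge these results are new, even for $g=0$.

Our bounds are independent of the dimension. The divergent runs are infinite-dimensional, and their first $K$ steps can be realized in $\R^{K+2}$. We do not determine the behavior in a fixed dimension when $\la\ge\beta$.

\begin{algorithm}[t]
\caption{Hybrid algorithm with certified gradient steps}\label{alg}
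\begin{algorithmic}[1]
\REQUIRE $x^0$ and $0<\la<\beta$. Set $x^1=\prox_{\la g}(x^0-\la F(x^0))$, $\hat x=x^0$, $\hat F=F(x^0)$, $\Sigma=0$.
\FOR{$k=1,2,\dots$}
\STATE $x^{k+1}=\prox_{\la g}(x^k-\la F(x^k))$
\STATE $p=x^k-\hat x$, \quad $r=F(x^k)-\hat F$
\STATE $\Sigma\leftarrow\Sigma+\frac k{k+1}\lr{r,p-\beta r}$, \quad $\hat x\leftarrow\hat x+\frac p{k+1}$, \quad $\hat F\leftarrow\hat F+\frac r{k+1}$
\IF{$\Sigma<0$ \OR $\n{x^{k+1}-x^k}>\n{x^k-x^{k-1}}$}
\STATE leave the loop and run aGRAAL from $x^k$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Notation.} An operator $F$ is $\kappa$-cocoercive if $\lr{F(x)-F(y),x-y}\ge\kappa\n{F(x)-F(y)}^2$ for all $x,y$. We put
\[
c=\frac{2\beta}\la-1,\qquad q=\frac{1+c}{2c}=\frac\beta{2\beta-\la},\qquad \gamma=\log_4q,\qquad D=\n{x^0-x^*+\la(F(x^0)-F(x^*))}.
\]
Thus $\la<\beta$ means $c>1$. If $F$ is $L$-Lipschitz, then $D\le(1+\la L)\n{x^0-x^*}$. We assume $x^0\ne x^*$. The constants $C$, and those hidden in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $c$ unless stated otherwise. With bars denoting means over $0\le k<n$, we have
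\begin{equation}\label{var}
\sum_{i<j<n}\lr{u_i-u_j,v_i-v_j}=n\sum_{k<n}\lr{u_k-\bar u,v_k-\bar v}.
\end{equation}
The Kirszbraun--Valentine theorem \cite{Val} states that a nonexpansive map from a subset of $\mathcal V$ into $\mathcal V$ has a nonexpansive extension to $\mathcal V$. Applied to $x_i\mapsto x_i-2\kappa u_i$, it gives the following standard fact; see also \cite{RTBG}.

\begin{lemma}[Extension]\label{lem:ext}
Let $\kappa>0$. If $\lr{u_i-u_j,x_i-x_j}\ge\kappa\n{u_i-u_j}^2$ for all $i,j$, then some $\kappa$-cocoercive operator on $\mathcal V$ maps every $x_i$ to $u_i$.
\end{lemma}

\section{Preliminaries and a Certified Algorithm}
We first collect the inequalities used in all the upper bounds, and then analyze Algorithm~\ref{alg}. In the proofs we translate so that $x^*=0$, and write
\[
a_k=\la(F(x^k)-F(x^*)),\qquad b_k=d_k-a_k\in\la\bigl(\partial g(x^{k+1})+F(x^*)\bigr).
\]

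\begin{lemma}[Basic inequalities]\label{lem:basic}
Every run of \eqref{PGD} satisfies $\n{x^0},\n{a_0},\n{d_0}\le D$. Moreover, for all $i,j,k$ and $w\in\mathcal V$,
\begin{gather}
\n{x^{i+1}-x^{j+1}}^2+c\n{a_i-a_j}^2+\n{b_i-b_j}^2+2\la s_{ij}\le\n{x^i-x^j}^2,\label{pair}\\
\n{x^{k+1}+w}^2\le\n{x^k+w}^2+\n{a_k-w}^2-\n{b_k+w}^2,\label{grow}\\
0\le\lr{a_i-a_j,x^i-x^j}\le\lr{d_i-d_j,(x^i-x^j)-(b_i-b_j)}.\label{cov}
\end{gather}
If $\sum_{i<j<n}s_{ij}\ge0$, then
\begin{equation}\label{energy}
c\sum_{k<n}\n{a_k-\bar a}^2+\sum_{k<n}\n{b_k-\bar b}^2\le m^2:=\frac1n\sum_{k<n}\n{x^k-x^0}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity of $F$ and $\partial g$ shows that $\lr{a_k,x^k}$, $\lr{b_k,x^{k+1}}$, $\lr{a_i-a_j,x^i-x^j}$ and $\lr{b_i-b_j,x^{i+1}-x^{j+1}}$ are nonnegative. The last two facts are \eqref{cov}. Since $D=\n{x^0+a_0}$, the first gives $\n{x^0},\n{a_0}\le D$. The second gives $\n{d_0}^2\le\lr{d_0,x^0+a_0}-\lr{a_0,x^0}\le D\n{d_0}$.

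Next, $x^{k+1}+b_k=x^k-a_k$. Subtracting this identity at $i$ and $j$ and squaring gives \eqref{pair}, because $2\lr{a_i-a_j,x^i-x^j}=2\la s_{ij}+(1+c)\n{a_i-a_j}^2$. Squaring the identity itself gives \eqref{grow} for $w=0$, and the difference of the two sides of \eqref{grow} does not depend on $w$.

Finally, sum \eqref{pair} over $i<j<n$. For each lag $h=j-i$, the distances telescope to at most $\n{x^h-x^0}^2$. Together with \eqref{var}, this gives \eqref{energy}.
\end{proof}

By \eqref{pair}, $s_{k-1,k}\ge0$ implies $\n{d_k}\le\n{d_{k-1}}$. Inequality \eqref{grow} lets the squared distance grow by the accumulated variance of $a_k$, while \eqref{energy} bounds that variance by $1/c$ times the squared distance traveled. The two estimates close when $c>1$.

\begin{theorem}[Certified gradient steps]\label{thm:mean}
Let $\la<\beta$ and $R=3D(2\beta-\la)/(\beta-\la)$. If a run passes the mean test up to time $K$, then
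\[
\max_{k\le K+1}\n{x^k-x^0}\le4R,\qquad (K+1)\n{d_K}^2\le\sum_{k\le K}\n{d_k}^2\le3R^2 .
\]
If it passes for every $K$, then $(x^k)$ converges weakly to a solution of \eqref{VI}.
\end{theorem}
\begin{proof}
Take $n=K+1$ in \eqref{energy}, so that $V:=\sum_{k<n}\n{a_k-\bar a}^2\le m^2/c$. Summing \eqref{grow} with $w=\bar a$ gives
\begin{equation}\label{dist}
\n{x^k-x^0}^2+2\lr{x^k-x^0,x^0+\bar a}\le V,\qquad k\le n .
\end{equation}
Write $x^0+\bar a=(x^0+a_0)+(a_k-a_0)-(a_k-\bar a)$, use monotonicity on the middle term, and average over $k<n$. We get
\[
m^2\le2Dm+\frac2n\sum_{k<n}\lr{a_k-\bar a,x^k-\bar x}+\frac{m^2}c .
\]
By \eqref{var} and \eqref{cov}, followed by Cauchy--Schwarz, $\n{d_k}\le D$ and \eqref{energy},
\[
\frac1n\sum_{k<n}\lr{a_k-\bar a,x^k-\bar x}\le\frac1n\sum_{k<n}\lr{d_k-\bar d,(x^k-\bar x)-(b_k-\bar b)}\le2Dm .
\]
Hence $m\le6cD/(c-1)=R$. Note that $D\le R/6$. Since $\n{x^0+\bar a}\le D+\sqrt V$, inequality \eqref{dist} yields $\n{x^k-x^0}\le2D+3\sqrt V\le4R$. Using $n\bar d=x^0-x^n$ and \eqref{energy} again,
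\[
\sum_{k<n}\n{d_k}^2=\sum_{k<n}\n{(a_k-\bar a)+(b_k-\bar b)}^2+n\n{\bar d}^2\le(1+1/c)m^2+4RD\le3R^2 .
\]
The bound on $\n{d_K}$ follows because the residual is nonincreasing.

Now let the test pass for every $K$. The means $\bar a$ stay within distance $R$ of $a_0$, so they have a weak cluster point $w$ as $n\to\infty$. Weak lower semicontinuity of each partial sum gives $\sum_k\n{a_k-w}^2\le R^2$. Thus $a_k\to w$ and $b_k\to-w$ strongly. Let $z$ be a weak cluster point of $(x^k)$. The graphs of the maximal monotone operators $F$ and $\partial g$ are sequentially weak--strong closed \cite{BC}, so $F(z)=F(x^*)+w/\la\in-\partial g(z)$. Hence $z$ is a solution. Applying \eqref{grow} with $z$ in place of $x^*$ and with zero shift gives
\[
\n{x^{k+1}-z}^2\le\n{x^k-z}^2+\n{a_k-w}^2 .
\]
So $\n{x^k-z}$ converges for every weak cluster point $z$. If $z,z'$ are two of them, then $\lr{x^k,z-z'}$ converges, which forces $z=z'$.
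\end{proof}

\textbf{Algorithm \ref{alg}.} Line~4 is Welford's covariance update \cite{Wel}. By \eqref{var}, it maintains $\Sigma=\frac1{k+1}\sum_{i<j\le k}s_{ij}$. The mean test thus needs two running means, and no extra evaluation of $F$ or of the prox.

\begin{corollary}[Convergence of the hybrid]
Let $\mathcal V$ be finite-dimensional and $F$ locally Lipschitz. For any $0<\la<\beta$, Algorithm~\ref{alg} converges to a solution of \eqref{VI}. If it switches, it does so within distance $4R$ of $x^0$. If $F$ is $\beta$-cocoercive, it never switches.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:mean} before the switch and \cite[Theorem~2]{Mal} after it. A $\beta$-cocoercive operator passes the full test.
\end{proof}

\section{The Exact Cost of Larger Stepsizes}
Theorem~\ref{thm:mean} covers half of the classical interval $(0,2\beta)$. This section determines what happens on the other half. Let $W_K$ be the supremum of $\max_{k\le K}\n{x^k-x^*}/D$ over all problems \eqref{VI}, all solutions $x^*$, and all runs that pass the full test up to time $K$.

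\begin{theorem}[Worst case under the full test]\label{thm:full}
For $K\ge3$,
\[
W_K\asymp\Lambda(K):=\begin{cases}1,&0<\la<\beta,\\ \log\log K,&\la=\beta,\\ (\log K)^\gamma,&\beta<\la<2\beta.\end{cases}
\]
Every such run also satisfies $\n{d_K}\lesssim D\Lambda(K)/\sqrt K$. The lower bounds hold in $\R^{K+2}$, with $g=0$ and a Lipschitz constant independent of $K$. For each $\la\in[\beta,2\beta)$ there is a single problem, with $g=0$ and $F$ Lipschitz, and a run that passes the full test for every $K$ and has $\n{x^k}\to\infty$.
\end{theorem}

No other test can avoid these lower bounds without rejecting some cocoercive problem. Indeed, let $g=0$ and let a run pass the full test up to time $K$. By Lemma~\ref{lem:ext}, the data $(x^k,F(x^k))_{k\le K}$ also come from a $\beta$-cocoercive operator. That operator can be chosen to have a zero: compose the nonexpansive extension with the projection onto the convex hull of its prescribed values, and apply Brouwer's theorem. A rule that sees only these data, and accepts all solvable $\beta$-cocoercive problems, must accept the run.

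The upper bound comes from comparing time $K$ with time about $\sqrt K$. Define
\[
\Gamma_k=\sum_{j<k}\bigl(\n{a_j}^2-\n{b_j}^2\bigr),\qquad \varrho_K^2=D^2+\max_{0\le k\le K}\Gamma_k,\qquad N(K)=\lceil\sqrt K\log K\rceil .
\]
Then $D\le\varrho_K$, and \eqref{grow} gives $\n{x^k}\le\varrho_K$ for $k\le K$.

\begin{lemma}[Square-root recursion]\label{lem:rec}
Let a run pass the full test up to time $K\ge3$. Then $\n{d_K}\lesssim\varrho_K/\sqrt K$. If $N=N(K)\le K/2$, then
\[
\Gamma_K\le q\varrho_N^2+C\bigl(D\varrho_K+\varrho_K^2/\log K\bigr).
\]
\end{lemma}
\begin{proof}
Put $\varrho=\varrho_K$ and $w=\frac1K\sum_{k<K}a_k$. Use \eqref{energy} with $n=K$, where $m\le2\varrho$ and $\n{\bar b+w}=\n{\bar d}\le2\varrho/K$. Since the residual is nonincreasing, we get
\begin{equation}\label{l2}
\sum_{k<K}\bigl(\n{a_k-w}^2+\n{b_k+w}^2\bigr)\lesssim\varrho^2,\qquad \n{d_k}\lesssim\frac\varrho{\sqrt{k+1}}\quad(k\le K).
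\end{equation}
For $i<j\le K$, inequality \eqref{pair} gives $\n{b_i-b_j}\le2\varrho$. So $s_{ij}\ge0$ and \eqref{cov} give
\begin{equation}\label{small}
\tfrac12\n{a_i-a_j}^2\le\lr{a_i-a_j,x^i-x^j}\le8\varrho\n{d_i}.
\end{equation}
Taking $j=K$ and averaging over $i$, we find $\n{a_K-w}\lesssim\varrho K^{-1/4}$. Taking $i=0$, we find $|\lr{a_k,x^k-x^0}|\le10D\varrho$. Let $v_k=(a_k-w)-(b_k+w)$ and $G_k=\sum_{j<k}\lr{d_j,v_j}$. Then $G_k=\Gamma_k+2\lr{w,x^k-x^0}$, and therefore
\begin{equation}\label{GG}
|G_k-\Gamma_k|\lesssim\varrho\,(D+\n{a_k-w}),\qquad k\le K .
\end{equation}

For the rest of this proof, reset $d_k=v_k=0$ for all integers $k\notin[0,K)$. For $0\le h<N$ let
\[
Q_h=\sum_{k\in\Z}\lr{d_{k+h}-d_k,v_{k+h}-v_k}.
\]
The terms with $k<0$ sum to $G_h$. Those with $k\ge K-h$ sum to $G_K-G_{K-h}$, which is $\mathcal O(\varrho^2\sqrt{N/K})$ by \eqref{l2} and Cauchy--Schwarz. Each remaining term equals $\n{a_{k+h}-a_k}^2-\n{b_{k+h}-b_k}^2$. By telescoping \eqref{pair}, these sum to at most $\n{x^h-x^0}^2/c\le(\varrho_N+D)^2/c$. Since $\Gamma_h\le\varrho_N^2$ and $1+1/c=2q$, estimate \eqref{GG} gives
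\begin{equation}\label{Qh}
Q_h\le2q\varrho_N^2+C\varrho\bigl(D+\n{a_h-w}+\varrho\sqrt{N/K}\bigr).
\end{equation}
With the moving averages $\tilde d_t=\frac1N\sum_{i<N}d_{t+i}$ and $\tilde v_t=\frac1N\sum_{i<N}v_{t+i}$, expansion gives
\[
G_K=\frac1{2N^2}\sum_{0\le i,j<N}Q_{|i-j|}+\sum_{t\in\Z}\lr{\tilde d_t,\tilde v_t}.
\]
The sum defining $\tilde d_t$ telescopes, so $\n{\tilde d_t}\le2\varrho/N$, and it is nonzero for at most $2K$ indices. Also $\sum_t\n{\tilde v_t}^2\le\sum_k\n{v_k}^2\lesssim\varrho^2$. The last sum in the display is therefore $\mathcal O(\varrho^2\sqrt K/N)$. Each lag $h$ arises from at most $2N$ pairs $(i,j)$, so the average of $\n{a_{|i-j|}-w}$ is $\mathcal O(\varrho/\sqrt N)$ by \eqref{l2}. Inserting \eqref{Qh}, and using \eqref{GG} at $k=K$, we obtain
\[
\Gamma_K\le q\varrho_N^2+CD\varrho+C\varrho^2\bigl(N^{-1/2}+\sqrt{N/K}+\sqrt K/N+K^{-1/4}\bigr).
\]
Each term in the last bracket is $\mathcal O(1/\log K)$.
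\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The problem $F=0$, $g=0$ gives $W_K\ge1$. Theorem~\ref{thm:mean} then settles the case $\la<\beta$. Let $\la\ge\beta$, so that $q\ge1$. For large $K$ and $N=N(K)$ we claim that
\[
\varrho_K^2\le q\varrho_N^2+C\bigl(D\varrho_K+\varrho_K^2/\log K\bigr).
\]
This is trivial if $\varrho_K=\varrho_N$. Otherwise $\varrho_K^2=\varrho_k^2=D^2+\Gamma_k$ for some $k\in(N,K]$. We then apply Lemma~\ref{lem:rec} at $k$, noting that $N(k)\le N$ and $\log k\ge\frac12\log K$. Solving the quadratic inequality gives
\[
\varrho_K\le(1+C/\log K)\,2^\gamma\varrho_N+CD .
\]
Let $K_n=2^{2^n+4n}$, so that $N(K_{n+1})\le K_n$ for $n\ge4$. Let $B_n$ be the supremum of $\varrho_K/D$ over all $K\le K_n$ and all runs that pass the full test up to time $K$. It is finite, because the first inequality in \eqref{small} gives $\n{a_k}\le D+2\n{x^k-x^0}\le(2k+1)D$. For large $n$ we have shown that
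\[
B_{n+1}\le(1+C2^{-n})\,2^\gamma B_n+C .
\]
Hence $B_n\lesssim n$ if $\gamma=0$, and $B_n\lesssim2^{\gamma n}$ if $\gamma>0$. For $K_{n-1}<K\le K_n$ we have $2^n\lesssim\log K$, so $\varrho_K\lesssim D\Lambda(K)$. This bounds the distance and, by Lemma~\ref{lem:rec}, the residual. The matching examples are built in the Appendix.
\end{proof}

\section{Testing Consecutive Iterates}
We now return to the residual rule that motivates \cite[Algorithm~1]{RMG}. For $g=0$, the consecutive test reads
\begin{equation}\label{decr}
\n{d_{k+1}}^2+c\n{d_{k+1}-d_k}^2\le\n{d_k}^2 .
\end{equation}
It asks the residual to decrease with a margin. This drives the residual to zero, but no margin keeps the iterates bounded or preserves the rate $k^{-1/2}$.

\begin{theorem}[Polynomial loss under local tests]\label{thm:cons}
Let $g=0$ and $c>0$.
\begin{enumerate}
\item[(i)] If a run passes the consecutive test up to time $K\ge1$, then $\n{x^K-x^*}^2\lesssim D^2K^\nu$ and $\n{d_K}^2\lesssim D^2K^{\nu-1}$, with $\nu=1/(1+c)$.
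\item[(ii)] Let $0<\nu<1/(1+3c)$ and $h\ge1$. There are a cocoercive $F$ with a zero $x^*$ and a run with $s_{ij}\ge0$ whenever $|i-j|\le h$, such that $\n{x^k-x^*}^2\asymp k^\nu$ and $\n{d_k}^2\asymp k^{\nu-1}$. Here the constants also depend on $\nu$ and $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $f_k=\n{d_k}^2\le D^2$ and $p_k=\lr{d_k,x^k}\ge0$. Then $\n{x^{k+1}}^2-\n{x^k}^2=f_k-2p_k$ and
\begin{equation}\label{turn}
\lr{d_{k+1}-d_k,x^{k+1}}=p_{k+1}-p_k+f_k .
\end{equation}
Put $\iota_k=\max\{f_k-2p_k,0\}$ and $E_k=2D^2+\sum_{j<k}\iota_j$, so that $\n{x^j}^2\le E_k$ for $j\le k+1$. If $\iota_k>0$, then \eqref{turn} gives $E_k\n{d_{k+1}-d_k}^2\ge(f_k-p_k)^2\ge f_k\iota_k$. In all cases \eqref{decr} therefore yields
\[
f_{k+1}\le f_k(1-c\iota_k/E_k)\le f_k(E_k/E_{k+1})^c .
\]
Thus $f_kE_k^c\lesssim D^{2+2c}$. Since $E_{k+1}\le E_k+f_k\le\frac32E_k$, it follows that $E_{k+1}^{1+c}-E_k^{1+c}\lesssim D^{2+2c}$. Hence $E_k\lesssim D^2k^\nu$ for $1\le k\le K$.

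For such $k$, let $n=\lfloor k/2\rfloor$ and sum \eqref{turn} from $n$ to $k-1$. With \eqref{decr} and Cauchy--Schwarz, this gives $\frac k2f_k\le\sqrt{E_kf_n}\,(1+\sqrt{k/c})$. So $B=\max_{k\le K}(k+1)^{1-\nu}f_k/D^2$ satisfies $B\le\max\{1,C\sqrt B\}$, and $B\lesssim1$.

(ii) By scaling, take $\la=1$. As in the examples of Baillon and G\"uler \cite{Gul}, we use a path that turns ever more slowly through infinitely many dimensions. Choose $\sigma$ with $\nu<\sigma<(1-\nu)/(3c)$. Let $\mathcal V$ be the complex $L^2$ space of a standard Gaussian variable $\omega$, viewed as a real Hilbert space. For a large $k_0$, set
\[
\tau(t)=2\sqrt{\sigma t},\qquad X(t)=t^{\nu/2}e^{\mathrm i\omega\tau(t)},\qquad x^k=X(k_0+k),\qquad d_k=x^k-x^{k+1}.
\]
For $i<j$ write $t=k_0+i$, $t'=k_0+j$, $u=\tau(t')-\tau(t)$ and $\chi=e^{-u^2/2}$. Let
\[
\Delta=\n{x^{i+1}-x^{j+1}}^2-\n{x^i-x^j}^2,\qquad Q=\n{d_i-d_j}^2,
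\]
so that $2\lr{d_i-d_j,x^i-x^j}=Q-\Delta$. We have $\lr{X(t),X(t')}=(tt')^{\nu/2}\chi$. The unit vectors $Y(\tau)=\mathrm i\omega e^{\mathrm i\omega\tau}$ satisfy $\lr{Y(\tau),Y(\tau+u)}=(1-u^2)\chi$. With errors measured in norm,
\begin{equation}\label{der}
\begin{aligned}
X'(t)&=\sqrt\sigma\,t^{(\nu-1)/2}\bigl(Y(\tau(t))+\mathcal O(t^{-1/2})\bigr),\\
X''(t)&=\sqrt\sigma\,t^{(\nu-1)/2}\tau'(t)\bigl(Y'(\tau(t))+\mathcal O(t^{-1/2})\bigr).
\end{aligned}
\end{equation}
When $t$ and $t'$ are shifted together, $u$ has derivative $-u/(2\sqrt{tt'})$.

Suppose that $u\le1$, so that $t'-t=\mathcal O(u\sqrt t)$. Differentiate $\n{X(t')-X(t)}^2=(t'^{\nu/2}-t^{\nu/2})^2+2(tt')^{\nu/2}(1-\chi)$ along the shift, and integrate over a unit interval. Also insert \eqref{der} in $d_i-d_j=\int_0^1\int_t^{t'}X''(\xi+\rho)\,d\xi\,d\rho$. The results are
\begin{equation}\label{near}
\begin{aligned}
\Delta&=t^{\nu-1}\bigl(2\nu(1-\chi)-u^2\chi+\mathcal O(u^2t^{-1/2})\bigr),\\
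Q&=t^{\nu-1}\bigl(2\sigma(1-\chi+u^2\chi)+\mathcal O(u^2t^{-1/2})\bigr).
\end{aligned}
\end{equation}
Hence $\Delta\le(\nu/\sigma)Q$ for large $k_0$.

Suppose that $u>1$. The shift increases $\lr{X(t),X(t')}$, so $\Delta\le\nu(t^{\nu-1}+t'^{\nu-1})$. Since $(1-u^2)\chi<0$, \eqref{der} gives $Q\ge(1-\mathcal O(k_0^{-1/2}))\,\sigma(t^{\nu-1}+t'^{\nu-1})$. The same two bounds, without the terms in $t'$, hold when $(x^j,d_j)$ is replaced by $(0,0)$.

Fix $\vartheta\in(\nu/\sigma,1)$. For large $k_0$, all these pairs satisfy $\Delta\le\vartheta Q$. Lemma~\ref{lem:ext} gives a $\frac{1-\vartheta}2$-cocoercive $F$ with $F(0)=0$ and $F(x^k)=d_k$, so $(x^k)$ is a run of \eqref{PGD}. If $j-i\le h$, then $u=\mathcal O(t^{-1/2})$, and for large $k_0$ \eqref{near} gives
\[
-2s_{ij}=\Delta+cQ=t^{\nu-1}u^2\bigl(\nu-1+3c\sigma+\mathcal O(t^{-1/2})\bigr)<0 .
\]
The orders of $\n{x^k}$ and $\n{d_k}$ follow from the definition of $X$ and from \eqref{der}.
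\end{proof}

In this example the residual decreases strictly, and $\n{F(x^k)-F(x^{k-1})}/\n{x^k-x^{k-1}}=\mathcal O(k_0^{-1/2})$. The adaptive stepsize of \cite{RMG}, with the values $\la_0=\bar\la=1$ used there, equals $1$ at every step. So a rule that waits for the residual to rise never switches, and its iterates diverge. The exact worst-case exponent for the consecutive test lies in $[\frac1{1+3c},\frac1{1+c}]$, and we have not determined it.

\section{Appendix}
We prove the lower bounds in Theorem~\ref{thm:full}. By scaling, take $\la=1$ and $\alpha=1/(2\beta)\in[\frac12,1)$, so that $q=1/(2(1-\alpha))$. The construction superposes orbits of an averaged shift, a classical test case for averaged iterations \cite{BB}, over all length scales.

Let $U$ be the right shift on $\ell^2(\Z)$, and put $M=\alpha(I-U)$, $T=I-M$ and $S=\frac\alpha2(U^*-U)$. These operators are normal, $S$ is skew, and
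\begin{equation}\label{M}
M=S+\beta M^*M,\qquad \lr{My,y}=\beta\n{My}^2,\qquad \n{Ty}^2=\n y^2-c\n{My}^2 .
\end{equation}
For $t>0$ let $r=\tanh(t/2)$ and $\ep=1-r\asymp e^{-t}$, so that $dt=2\,dr/(1-r^2)$. Let $e_t$ have entries $\sqrt{1-r^2}\,r^n$ for $n\ge0$ and zero otherwise. Then $\lr{U^ne_t,e_t}=r^{|n|}$, and hence $\lr{T^ke_t,e_t}=(1-\alpha\ep)^k$. Define
\[
\varphi_k(t)=\n{MT^ke_t}^2,\qquad \psi_k(t)=\lr{MT^ke_t,e_t}=\alpha\ep(1-\alpha\ep)^k .
\]

\begin{lemma}[Two scales]\label{lem:scale}
Let $\omega>0$ be continuously differentiable on $[8,\infty)$, with $|\omega'(t)|\lesssim\omega(t)/t$. As $\tau=\log k\to\infty$,
\[
k\int_8^\infty\psi_k\omega\,dt=\omega(\tau)\bigl(1+\mathcal O(1/\tau)\bigr),\qquad \beta k\int_8^\infty\varphi_k\omega\,dt=\frac q2\,\omega(\tau/2)\bigl(1+\mathcal O(1/\tau)\bigr).
\]
\end{lemma}
\begin{proof}
Suppose that $0\le H(t)\lesssim e^{-|t-t_*|}$ and $\int_0^\infty H\,dt=1+\mathcal O(e^{-t_*})$. Then $\int_8^\infty H\omega\,dt=\omega(t_*)(1+\mathcal O(1/t_*))$. Indeed, $|\omega(t)-\omega(t_*)|\lesssim\omega(t_*)|t-t_*|/t_*$ for $|t-t_*|\le t_*/2$. The other values of $t$ contribute an exponentially small error, as $\omega$ and $1/\omega$ grow at most polynomially.

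We have $k\psi_k\lesssim\min\{k\ep,1/(k\ep)\}$ and
\[
\int_0^\infty\psi_k\,dt=\int_0^1\frac{2\alpha(1-\alpha\ep)^k}{2-\ep}\,d\ep=\frac{1+\mathcal O(1/k)}k .
\]
So the first claim follows with $H=k\psi_k$ and $t_*=\tau$.

For the second, write $y=\sin^2(\theta/2)$. Parseval's identity gives
\[
\varphi_k(t)=\frac1\pi\int_0^\pi4\alpha^2y\bigl(1-4\alpha(1-\alpha)y\bigr)^kP_r(\theta)\,d\theta,\qquad P_r(\theta)=\frac{1-r^2}{1-2r\cos\theta+r^2}.
\]
Since $P_r(\theta)\lesssim\min\{1/\ep,\ep/\theta^2\}$, we get $k\varphi_k\lesssim\min\{1/(\ep\sqrt k),\ep\sqrt k\}$. Moreover $\int_0^\infty P_r(\theta)\,dt=(\pi-\theta)/\sin\theta$, so
\[
\int_0^\infty\varphi_k\,dt=2\alpha^2\int_0^1\bigl(1-4\alpha(1-\alpha)y\bigr)^k\,\frac{1-\theta/\pi}{1-y}\,dy=\frac{\alpha q}k\bigl(1+\mathcal O(k^{-1/2})\bigr).
\]
Here the fraction in the integrand is integrable, and equals $1+\mathcal O(\sqrt y)$ near $0$. Now take $H=k\varphi_k/(\alpha q)$ and $t_*=\tau/2$.
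\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:full}]
Since $W_K\ge1$, we may take $K$ large. We use two choices of functions on $[8,\infty)$:
\begin{enumerate}
\item[(A)] $\gamma\ge0$, $K=\infty$, $\mu(t)=t^{2\gamma-1}(1+t^{-1/2})$ and $\eta=0$;
\item[(B)] $\gamma=0$, $K<\infty$, $\mu(t)=(\log t)^2/t$, and $\eta(t)=2/\log t$ for $t\le2\log K$, with $\eta(t)=0$ otherwise.
\end{enumerate}
In both cases $0\le\eta\le1$. All constants below are independent of $K$.

\emph{Step 1: the sequence.} In $\mathcal H=L^2([8,\infty);\ell^2(\Z))$, with operators acting pointwise in $t$, set
\[
y^k(t)=\sqrt\mu\,\bigl(T^ke_t-(1-\eta)e_t\bigr),\qquad \delta_k=y^k-y^{k+1}=\sqrt\mu\,MT^ke_t .
\]
These belong to $\mathcal H$, because $y^0=\sqrt\mu\,\eta e_t$ and $\n{Me_t}^2=2\alpha^2\ep$. By \eqref{M},
\[
\lr{\delta_k,y^k}=\int_8^\infty\mu\,\bigl(\beta\varphi_k-\psi_k+\eta\psi_k\bigr)\,dt .
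\]
Apply Lemma~\ref{lem:scale}, recalling that $q=4^\gamma$. In case (B), the cutoff in $\eta$ changes $k\lr{\delta_k,y^k}$ by $\mathcal O(e^{-\tau})$ when $k\le K$. We obtain
\[
k\lr{\delta_k,y^k}=\begin{cases}(\sqrt2-1)\tau^{2\gamma-3/2}+\mathcal O(\tau^{2\gamma-2})&\text{in case (A)},\\ \bigl((2-2\log2)\log\tau+\mathcal O(1)\bigr)/\tau&\text{in case (B)}.\end{cases}
\]
So $\lr{\delta_k,y^k}\ge k^{-5/4}$ for $k_0\le k\le K$, where $k_0$ is a constant. For $k<k_0$ these products are bounded by a constant. Let $z_k=z_0(1-\alpha)^k$, and define, in $\mathcal V=\mathcal H\times\R\times\R$,
\[
x^k=(y^k,z_k,1),\qquad d_k=x^k-x^{k+1}=(\delta_k,\alpha z_k,0).
\]
For a large constant $z_0$ and all $i,j,k\le K$,
\begin{equation}\label{data}
\lr{d_k,x^k}\ge(k+1)^{-5/4},\qquad \lr{d_i-d_j,x^i-x^j}\ge\beta\n{d_i-d_j}^2 .
\end{equation}
The second inequality follows from $\delta_i-\delta_j=M(y^i-y^j)$, \eqref{M} and $1/\alpha\ge\beta$.

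\emph{Step 2: the operator.} We subtract a skew operator and then apply Lemma~\ref{lem:ext}. Let $\xi=\sqrt\mu\,(1-\eta)Se_t$. Since $\n{Se_t}\lesssim\n{Me_t}$, we have $\xi\in\mathcal H$ and $\n\xi\lesssim1$. The operator $A(y,z,\sigma)=(Sy+\sigma\xi,\,0,\,-\lr{\xi,y})$ is bounded and skew. By \eqref{M},
\[
u_k:=d_k-Ax^k=(\beta M^*\delta_k,\ \alpha z_k,\ \zeta_k),\qquad \zeta_k=\lr{\xi,y^k}.
\]
We claim that
\begin{equation}\label{claim}
\n{u_k}^2\lesssim(k+1)^{-5/4},\qquad \n{u_i-u_j}\lesssim\n{d_i-d_j}.
\end{equation}
Lemma~\ref{lem:scale} gives $\n{\delta_k}^2\sim\alpha q\,\mu(\tau/2)/k$, so $\n{\delta_{2k}}/\n{\delta_k}\to2^{-1/2}$. Since $\delta_{k+1}=T\delta_k$ and $T$ is a normal contraction, $\n{\delta_k}$ is nonincreasing and $\n{\delta_{k+1}}^2\le\n{\delta_k}\n{\delta_{k+2}}$. The sequence $\n{\delta_k}$ is thus convex. Comparing its values at $\lfloor k/2\rfloor$, $k$ and $2k$ shows that its decrements are positive and, for large $k$, satisfy
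\begin{equation}\label{dec}
\n{\delta_k}-\n{\delta_{k+1}}\asymp\n{\delta_k}/k=k^{-3/2+o(1)} .
\end{equation}
In particular, $c\n{M^*\delta_k}^2=c\n{M\delta_k}^2=\n{\delta_k}^2-\n{\delta_{k+1}}^2=k^{-2+o(1)}$. This proves \eqref{claim} for the first two components of $u_k$.

For the third, $\lr{Se_t,U^ne_t}=\frac\alpha2(r^{n+1}-r^{|n-1|})$ for $n\ge0$. The binomial formula then gives
\[
\zeta_k=-\int_8^\infty\mu(1-\eta)\,\frac{\alpha(1-r^2)}{2r}\,\bigl((1-\alpha\ep)^k-(1-\alpha)^k\bigr)\,dt .
\]
Hence $\zeta_k\to0$. Since $\mu\lesssim\ep^{-1/4}$, we also get
\[
|\zeta_k-\zeta_{k+1}|\lesssim\int_0^1\ep^{3/4}(1-\alpha\ep)^k\,d\ep+(1-\alpha)^k\lesssim(k+1)^{-7/4}.
\]
Summing gives $\zeta_k^2\lesssim(k+1)^{-3/2}$. Summing and using \eqref{dec} gives $|\zeta_i-\zeta_j|\lesssim\bigl|\n{\delta_i}-\n{\delta_j}\bigr|\le\n{d_i-d_j}$. This proves \eqref{claim}.

Because $A$ is skew, the inner products in \eqref{data} do not change when $d_k$ is replaced by $u_k$. By \eqref{claim}, the pairs $(x^k,u_k)_{k\le K}$ together with $(0,0)$ satisfy the hypothesis of Lemma~\ref{lem:ext} for a constant $\kappa>0$. Let $F$ be the sum of $A$ and the resulting cocoercive operator. Then $F$ is monotone and $(\n A+1/\kappa)$-Lipschitz, $F(0)=0$, and $F(x^k)=d_k$ for $k\le K$. By \eqref{data}, the run from $x^0$ passes the full test up to time $K$.

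\emph{Step 3: the growth.} Projecting onto $e_t$ for each $t$, we find
\[
\n{x^k-x^0}^2\ge\int_8^\infty\mu\,\bigl(1-(1-\alpha\ep)^k\bigr)^2dt\gtrsim\int_8^{\log k}\mu\,dt .
\]
In case (A), $D$ is a constant, and the last integral has order $(\log k)^{2\gamma}$ if $\gamma>0$ and $\log\log k$ if $\gamma=0$. This gives the divergent runs, and the lower bound for $\la>\beta$. In case (B), the integral at $k=K$ has order $(\log\log K)^3$, while $D^2\lesssim1+\int\mu\eta^2\,dt\lesssim\log\log K$. Hence $\n{x^K}\gtrsim D\log\log K$, which is the lower bound for $\la=\beta$.

Finally, for a finite horizon $K$, restrict $F$ to the span of $x^0,\dots,x^{K+1}$ and compose it with the orthogonal projection onto that span. This preserves monotonicity, the Lipschitz bound, the zero and the values $F(x^k)$ for $k\le K$, and the dimension is at most $K+2$.
\end{proof}

\end{document}
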